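# When Is the Convex Region of a Winning Ticket Free of Local Minima? A Sharp Criterion and a Max-Cut Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for pruned ReLU networks rest on a "convex region" around the oracle weights, in which the Hessian of the empirical risk is positive definite. The Hessian does not see the kinks of the activation, so we ask whether this region can still contain spurious local minima. We give a sharp answer for noiseless Gaussian data and one hidden layer of fixed width, when the number of samples $N$ is proportional to the number of non-pruned weights $P$. The answer depends on one number $\chi$, computed from the mask, the angles between the oracle neurons, and $N/P$. If $\chi<1$, the oracle is the only stationary point in a ball of dimension-free radius, and gradient flow converges to it linearly. If $\chi>1$, the Hessian is still uniformly positive definite, yet at least $\exp(N/\log^9N)$ spurious local minima lie within a vanishing distance of the oracle. We also find the exact order of the distance to the nearest one. For many orthogonal neurons, the Hessian becomes well conditioned at $N\approx P$, while the spurious minima disappear only at $N\approx P+\mathrm{MaxCut}$, where the cut is taken in the overlap graph of the mask.

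## 1 Introduction

The lottery ticket hypothesis [2] holds that a well-chosen sub-network trains at least as well as the dense network containing it. Zhang, Wang, Liu, Chen and Xiong [1] explained this in an oracle-learner model. They bound the Hessian of the masked empirical risk from below near the oracle, and interpret that neighborhood as a convex region. Their sample bounds have unspecified constants. They depend on the mask through a parameter $\widetilde r$ that grows when neurons share inputs.

A ReLU risk, however, is only piecewise quadratic. Every piece can be strongly convex while the pieces meet in concave ridges. We ask exactly when such ridges enclose local minima next to the oracle, and how the mask controls this.

**Contributions.**

1. **A sharp criterion for every accurate mask.** Whenever the Hessian is well conditioned, spurious minima accumulate at the oracle if $\chi>1$ and are absent near it if $\chi<1$.
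2. **Number and location of the minima.** When $\chi>1$, they occur at every distance scale from $N^{-1/2}$ to $(\log N)^{-9/2}$. The nearest is at distance of order $N^{-1/2-1/f}$ for an explicit integer $f$.
3. **Two distinct sample thresholds.** Every unpruned learner with at least two neurons has a range of sample sizes with both a well-conditioned Hessian and such minima. Masks without overlap have no such range.
4. **A max-cut law.** For many orthogonal neurons, the length of this range is the maximum cut of the overlap graph.

**Notations.** $\|\cdot\|$ is the Euclidean norm of vectors and weight arrays, and the operator norm of other matrices. For a $K\times K$ matrix $A$ and $T\subseteq[K]$, $A_T$ is the principal submatrix, and $A_T^{-1}$ is its inverse padded with zeros. Positive constants $c,C$ may change between lines and do not depend on $N$ or $P$. "With high probability" (w.h.p.) means with probability tending to one as $P\to\infty$.

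### 1.1 Related Work

**Local recovery.** Convergence near the oracle is known once $N$ exceeds a sufficiently large multiple of the dimension, possibly with logarithmic factors [1, 3, 4]. These are sufficient conditions and do not locate a transition. Piecewise strong convexity is studied in [5], and Jacobian ranks in the over-parameterized regime in [6].

**Population landscapes.** The population risk can have spurious minima far from the oracle [7, 8], though it has none with nonzero neurons in the two-neuron model of [9]. The minima studied here are caused by sampling, and already occur with two neurons.

**Empirical landscapes.** For smooth losses, nondegenerate population minima transfer to large samples [10]. In the proportional regime, Kac–Rice methods give sufficient conditions for a trivial landscape [11, 12]. In phase retrieval, local convexity can fail through negative Hessian eigenvalues [13]. For nonsmooth losses, a benign population landscape need not transfer to the empirical one [14, 15]. We know of no earlier matching conditions for the presence and absence of spurious minima next to a noiseless ReLU oracle, even without pruning.

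## 2 Problem Formulation

We use the model of [1] without label noise. Let $\phi(t)=\max\{t,0\}$. The inputs $x_1,\dots,x_N$ are independent standard Gaussian vectors in $\mathbb R^d$. The oracle is $W^*=[w_1^*,\dots,w_K^*]$, and the empirical risk is
$$
\hat f(W)=\frac1{2N}\sum_{n=1}^N\Big(\frac1K\sum_{j=1}^K\big[\phi(w_j\cdot x_n)-\phi(w_j^*\cdot x_n)\big]\Big)^2 .
$$
The learner is restricted by a mask $M\in\{0,1\}^{d\times K}$ to $M\odot W=W$. The mask is *accurate*: after relabeling the neurons, $M\odot W^*=W^*$. Neuron $j$ keeps $r_j$ weights, and $P=\sum_jr_j$. We regard $\hat f$ as a function on $\mathbb R^P$. A **trap** is a strict local minimizer of $\hat f$ with positive risk.

Let $T_i=\{j:M_{ij}=1\}$ be the set of neurons fed by input $i$. Inputs with $T_i=\emptyset$ are discarded. We fix $K$ and a positive definite Gram matrix $W^{*\top}W^*$, and let $P\to\infty$ with
$$
N/P\to\alpha\in(0,\infty),\qquad \#\{i:T_i=T\}/P\to\gamma_T,\qquad \lim r_j/P>0\ \text{ for all }j.
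$$
Thus $\sum_T\gamma_T|T|=1$. Constants may depend on these fixed data. The *activation pattern* of an input $x$ is $a=(\mathbf 1\{w_j^*\cdot x>0\})_{j\le K}$. Every pattern in $\{0,1\}^K$ has positive probability.

We address three questions. **When** does a neighborhood of $W^*$ with a well-conditioned Hessian contain traps? **How many** are there, and how close? **Which feature of the mask** decides?

## 3 Theoretical Results

Section 3.1 identifies the range in which the Hessian is well conditioned. Section 3.2 gives the main results, Section 3.3 outlines the proofs, and Section 3.4 lists limitations. Full proofs are in the Appendix.

### 3.1 Local Geometric Structure

For a positive semidefinite $K\times K$ matrix $S$, define
$$
Q(S)=\mathbb E\,\frac{aa^\top}{1+a^\top Sa},\qquad \Phi(S)=\sum_T\gamma_T\,Q(S)_T^{-1},
$$
and consider the equation
$$
\alpha S=\Phi(S).\tag{1}
$$
It is solvable exactly when a Hessian bound of the kind in [1] holds.

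**Lemma 1 (Hessian threshold).** *There is $\alpha_1\in(1,\infty)$ such that (1) has a solution if and only if $\alpha>\alpha_1$. The solution is unique and positive definite.*

*If $\alpha>\alpha_1$, there are $\rho,c,C>0$ such that w.h.p., throughout $\|W-W^*\|\le\rho$,*
$$
c\|W-W^*\|^2\le\hat f(W)\le C\|W-W^*\|^2,
$$
*and $c\,\mathrm{Id}\preceq\nabla^2\hat f(W)\preceq C\,\mathrm{Id}$ wherever no $w_j\cdot x_n$ vanishes. If $\alpha\le\alpha_1$, then $\lambda_{\min}(\nabla^2\hat f(W^*))\to0$ in probability.*

### 3.2 The Criterion for Traps

For $\alpha>\alpha_1$, let $S$ solve (1) and put
$$
\chi=\max_{a,a'\in\{0,1\}^K}\big(-a^\top Sa'\big).
$$
Theorem 1 has two implications.

1. **Hessian bounds do not certify the region.** Every conclusion of Lemma 1 for $\alpha>\alpha_1$ can hold while nearly exponentially many traps surround the oracle.
2. **The missing condition is explicit.** It involves only a $K\times K$ matrix.

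**Theorem 1 (Sharp criterion).** *Let $\alpha>\alpha_1$.*

*(a) If $\chi<1$, there are $\rho,c>0$ such that w.h.p. every Clarke subgradient $\xi$ of $\hat f$ at every $W$ with $\|W-W^*\|\le\rho$ satisfies*
$$\|\xi\|\ge c\|W-W^*\|.$$
*Every gradient flow $\dot W\in-\partial\hat f(W)$ started within $c\rho$ of $W^*$ satisfies $\|W(t)-W^*\|\le Ce^{-ct}\|W(0)-W^*\|$.*

*(b) If $\chi>1$, then w.h.p., for every integer $1\le k\le N/\log^9N$, there are at least $(N/k)^{k/2}$ traps with*
$$c\sqrt{k/N}\le\|W-W^*\|\le C\sqrt{k/N}.$$

Let $\chi_f$ be the maximum of $-a^\top Sa'$ over patterns that differ in at most $f$ coordinates. Then $0=\chi_0\le\dots\le\chi_K=\chi$.

**Theorem 2 (Nearest trap).** *Suppose $\alpha>\alpha_1$ and $\chi_{f-1}<1<\chi_f$. For every sequence $\omega\to\infty$, w.h.p. the distance from $W^*$ to the nearest trap lies between $\omega^{-1}N^{-1/2-1/f}$ and $\omega N^{-1/2-1/f}$.*

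**Remark 1.1 (Meaning of $\chi$).** Suppose the neurons in $a'$ are pushed upward on one sample. The other samples resist, and the pre-activations of that sample move in direction $Sa'$. Neurons that share inputs with $a'$ may be pushed downward. If $\chi>1$, they can lose enough output to sustain the residual that caused the push.

**Remark 1.2 (Relation to [1]).** A trap is stable under gradient flow. In case (b), the flow therefore fails to reach $W^*$ from an open subset of every fixed ball around it. This does not contradict the convergence theorem of [1], which assumes a sufficiently large sample constant.

### 3.3 The Sketch of Proofs and Technical Novelty

Near $W^*$, only a small fraction of the samples change their activation pattern. Uniformly over all small sets of samples, we show that the remaining data act on each member of the set through nearly the same quadratic form $S^{-1}$, with weak interaction between members. This uses the resolvent method of [16] and the leave-one-out viewpoint of [17]. Matrix equations related to (1) appear in [11].

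When $\chi<1$, the resulting one-sample equations have only the zero solution. When $\chi>1$, a positive fraction of the samples have a second stable state.

The main difficulty is to place many samples in that state at once. Doing so moves other samples across their kinks, which could start a cascade. We control the cascade with a lemma that tracks local minimizers under a varying linear perturbation. Its proof adapts the selection rule in Ekeland's principle [18].

### 3.4 Limitations

The width is fixed before $P\to\infty$, and the constants are not uniform in $K$. We do not treat $\chi=1$ or prove that $\chi$ is monotone in $\alpha$ for every mask. The constructed traps reach distance of order $(\log N)^{-9/2}$, rather than a constant distance. We do not prove that a random initialization falls into one. The convergence statement concerns gradient flow rather than a fixed step size.

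## 4 Explicit Thresholds

### 4.1 Disjoint and identical supports

**Corollary 1.**

*(a) If no two neurons share an input, then $\chi=0$ for all $\alpha>\alpha_1$.*

*(b) If $K\ge2$ and all neurons keep the same inputs, then $\chi>1$ for all $\alpha>\alpha_1$ sufficiently close to $\alpha_1$. This includes every unpruned learner with $K\geq 2$.*

*(c) Suppose two oracle neurons form an angle $\theta\in(0,\pi)$, and both learner neurons keep the same $r$ inputs. Put $\nu=\lim N/r$. Then*
$$
\alpha>\alpha_1\iff \nu>\max\Big\{\frac\pi\theta,\frac{4\pi}{\pi+\theta}\Big\}.
$$
*In this range, $\chi>1$ for $\nu<2\pi/\theta$ and $\chi<1$ for $\nu>2\pi/\theta$.*

For two orthogonal neurons, the Hessian is well conditioned beyond $N=8r/3$, but traps persist until $N=4r$.

### 4.2 Many orthogonal neurons

Join two neurons with weight $4/(|T_i|+1)$ for each input $i$ that they share. The maximum cut of this *overlap graph* is
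$$
\mathrm{MaxCut}(M)=\max_{A\subseteq[K]}\sum_i\frac{4\,|T_i\cap A|\,|T_i\setminus A|}{|T_i|+1}.
$$

**Theorem 3 (Max-cut law).** *For every $\alpha>1$ and $\epsilon>0$ there is $\beta>0$, independent of $K$, with the following property. If the oracle neurons are orthogonal and $\lim r_j/P\le\beta$ for all $j$, then $\alpha>\alpha_1$ and*
$$
\Big|\chi-\lim\frac{\mathrm{MaxCut}(M)}{N-P}\Big|\le\epsilon .
$$

For large $K$ and equal $r_j$, the Hessian threshold is thus about $P$ for every mask. The trap threshold depends on the wiring.

| Mask | Traps disappear at |
|---|---|
| No shared inputs | $N\approx P$ |
| Each input feeds two neurons, spread evenly over all pairs | $N\approx 4P/3$ |
| Each input feeds two neurons, with a bipartite overlap graph | $N\approx 5P/3$ |
| All neurons keep the same inputs | $N\approx 2P$ |

The two middle masks have the same degrees on both sides. The parameter $\widetilde r$ of [1] is smaller for the bipartite one, because fewer pairs overlap. Its trap threshold is nevertheless larger.

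## 5 Conclusions

The neighborhood of a ReLU oracle undergoes two transitions. The first makes the Hessian well conditioned, and the second removes nearby spurious minima. Shared inputs create the gap between them. For many orthogonal neurons, pruning lowers the first threshold through the number of weights and shortens the gap through the maximum cut of the overlap graph.

## Appendix

Define $B_n\in\mathbb R^{P\times K}$ by $B_n^\top V=(v_j\cdot x_n)_{j\le K}$. Put $z_n=B_n^\top W^*$, let $a_n$ be its activation pattern, and let $\mu_n=\min_j|z_{nj}|$. With $G(z)=\sum_j\phi(z_j)$, set
$$
\ell_n(h)=\tfrac12\big(G(z_n+h)-G(z_n)\big)^2,\qquad L(V)=\sum_n\ell_n(B_n^\top V)=NK^2\hat f(W^*+V).
$$
For $I\subseteq[N]$, write
$$
B_I=[B_n]_{n\in I},\qquad H_{-I}=\sum_{n\notin I}B_na_na_n^\top B_n^\top,\qquad H=H_{-\emptyset}.
$$

We use three standard estimates [19, 20].

- The norm bound for Gaussian matrices gives $\|B_{[N]}\|\le C\sqrt N$ w.h.p.
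- If $y$ is centered Gaussian with covariance at most $\mathrm{Id}$, then $|y^\top Ay-\mathbb Ey^\top Ay|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$ (Hanson–Wright).
- For $n$ i.i.d. vectors in $\mathbb R^m$ with bounded sub-Gaussian norm and $m+x\le n$, the empirical second moment is within $C\sqrt{(m+x)/n}$ of its mean with probability at least $1-2e^{-x}$.

### A. Proof of Lemma 1

#### A.1 The fixed-point equation

The map $\Phi$ is continuous, takes positive definite values, and is increasing in the semidefinite order. Fix $S$ and $t>1$, and put
$$\kappa=\max_a\frac{1+ta^\top Sa}{1+a^\top Sa}<t.$$
Then $Q(tS)\succeq Q(S)/\kappa$, so $\Phi(tS)\preceq\kappa\Phi(S)$.

Call $S\succeq0$ a *supersolution* if $\Phi(S)\preceq\alpha S$, and a *subsolution* if $\alpha S\preceq\Phi(S)$. Every subsolution $S'$ lies below every supersolution $S$. Indeed, take the least $t$ with $S'\preceq tS$. If $t>1$, then $S'\preceq\Phi(tS)/\alpha\preceq\kappa S$, contradicting minimality. In particular, solutions are unique.

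If a supersolution exists, the iterates of $\Phi/\alpha$ from $0$ increase to a solution. The identity is a supersolution for large $\alpha$. A solution $S$ at $\alpha$ is a supersolution at larger values, and $2S$ is one at slightly smaller values. Hence the solvable values form an open half-line $(\alpha_1,\infty)$.

Finally, (1) gives
$$
\frac1\alpha=\operatorname{tr}(Q(S)S)=\mathbb E\frac{a^\top Sa}{1+a^\top Sa}\le\mathbb P(a\ne0)<1,
$$
so $\alpha_1>1$.

#### A.2 Uniform decoupling

Let $\varepsilon(m)=\sqrt{(m/N)\log(eN/m)}$.

**Lemma 2.** *Let $\alpha>\alpha_1$. There are $\eta>0$ and a random matrix $\hat S\to S$ in probability such that the following hold w.h.p.*

1. *$H_{-I}\succeq cN\,\mathrm{Id}$ for all $|I|\le\eta N$.*
2. *$\|B_I^\top H_{-I}^{-1}B_I-\mathrm{Id}\otimes\hat S\|\le C\varepsilon(|I|)$ for all $1\le|I|\le\eta N$.*
3. *For every $h=(h_n)\in(\mathbb R^K)^N$, at most $CN^{2/3}(1+\|h\|^2)^{1/3}$ indices satisfy $\|h_n\|\ge\mu_n$.*

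*Proof.* **Step 1: the resolvent.** For a $P\times P$ matrix $A$ and $j,k\in T$, define
$$\mathcal T_T(A)_{jk}=\sum_{i:T_i=T}A_{(i,j),(i,k)},$$
padded with zeros. Put $\mathcal T=\sum_T\mathcal T_T$. If $\Pi_T$ projects onto the weights attached to inputs with $T_i=T$, then $\mathbb E[B_n^\top\Pi_TAB_n]=\mathcal T_T(A)$.

Fix $\lambda>0$. Let $R=(H+\lambda P\,\mathrm{Id})^{-1}$, and let $R_n$ be the same matrix without sample $n$. The difference $R_n-R$ is positive semidefinite with trace at most $1/(\lambda P)$. Hanson–Wright therefore gives, w.h.p. and uniformly in $n$ and $T$,
$$B_n^\top\Pi_TR_nB_n=\mathcal T_T(R)+o(1).$$
This is an estimate on a $K\times K$ matrix, so it may be applied to $a_n$ even though $a_n$ depends on $x_n$.

Apply $\mathcal T_T/P$ to $RH+\lambda PR=\mathrm{Id}$, and use
$$RB_na_n=\frac{R_nB_na_n}{1+a_n^\top B_n^\top R_nB_na_n}.$$
Since the pattern frequencies converge, we obtain on the $T\times T$ block
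$$
\mathcal T_T(R)\big(\alpha Q(\mathcal T(R))+\lambda\,\mathrm{Id}\big)_T=\gamma_T\,\mathrm{Id}+o(1).
$$
The matrix $\mathcal T(R)$ is positive semidefinite and bounded. By compactness, it is within $o(1)$ of the set of solutions of
$$
S'=\sum_T\gamma_T\big(\alpha Q(S')+\lambda\,\mathrm{Id}\big)_T^{-1}.\tag{2}
$$
This step is valid for every $\alpha>0$.

Solutions of (2) are subsolutions of (1). If $\alpha>\alpha_1$, they are therefore bounded by $S$. By uniqueness, they tend to $S$ as $\lambda\to0$.

**Step 2: the smallest eigenvalue.** Fix $\alpha'\in(\alpha_1,\alpha)$. Split $H=H'+H''$, where $H'$ uses the first $\lfloor\alpha'P\rfloor$ samples. Step 1 gives $\operatorname{tr}(H'+\lambda P\,\mathrm{Id})^{-1}\le C_0$ w.h.p., with $C_0$ independent of $\lambda$.

Let $\mathcal V_I$ be spanned by the eigenvectors of $H'_{-I}$ with eigenvalues at most $\lambda P$. By interlacing,
$$\dim\mathcal V_I\le2C_0\lambda P+\eta N.$$
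This subspace is independent of the second batch.

The vector $B_na_n$ has bounded sub-Gaussian norm. Its second moment is at least $c\,\mathrm{Id}$. To see this, note that on the event that only neuron $j$ is active, its inner product with $V$ is $v_j\cdot x_n$. That event has a fixed positive probability, so it contributes at least $c\|v_j\|^2$.

For small $\lambda$ and $\eta$, the quadratic form $H''_{-I}$ is thus at least $cN$ on $\mathcal V_I$, except with probability $2e^{-cN}$. Here $c$ is independent of $\lambda$ and $\eta$. Decreasing $\eta$ permits a union bound over $I$.

Now write $V=V_1+V_2$ with $V_1\in\mathcal V_I$ and $V_2\perp\mathcal V_I$. Then
$$
V^\top H_{-I}V\ge\lambda P\|V_2\|^2+N\big(c\|V_1\|-C\|V_2\|\big)_+^2\ge c'N\|V\|^2 .
$$
This proves part 1.

**Step 3: small sets of samples.** Put $\hat S=\mathcal T(H^{-1})$. Part 1 gives $\|\hat S-\mathcal T(R)\|\le C\lambda$ for every $\lambda>0$, so $\hat S\to S$ by Step 1. The matrix $H_{-I}^{-1}-H^{-1}$ has rank at most $|I|$ and norm at most $C/N$. Hence $\mathcal T(H_{-I}^{-1})=\hat S+O(|I|/N)$.

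Fix $I$ of size $m$ and a unit vector $(u_n)_{n\in I}$. The vector $y=\sum_{n\in I}B_nu_n$ is Gaussian with covariance at most $\mathrm{Id}$, and is independent of $H_{-I}$. Condition on any $H_{-I}\succeq cN\,\mathrm{Id}$. The mean of $y^\top H_{-I}^{-1}y$ is then $\sum_nu_n^\top\mathcal T(H_{-I}^{-1})u_n$.

Apply Hanson–Wright with $x=Cm\log(eN/m)$. A union bound over a $1/4$-net of size $9^{Km}$, over $I$, and over $m$ proves part 2.

**Step 4: margins.** The empirical distribution function of the $\mu_n$ converges uniformly at rate $N^{-1/2}$. So w.h.p. $\#\{n:\mu_n\le t\}\le CNt$ for all $t\ge N^{-1/3}$. The count in part 3 is at most $CNt+\|h\|^2/t^2$. Take $t^3=(1+\|h\|^2)/N$. ∎

#### A.3 Completion of the proof

Let $\alpha>\alpha_1$, $\|V\|\le\rho$, and $h_n=B_n^\top V$. By Lemma 2(3), the set
$$I(V)=\{n:\|h_n\|\ge\mu_n\}$$
has at most $(C\rho^{2/3}+o(1))N$ elements. Outside this set, $\ell_n(h)=\frac12(a_n\cdot h)^2$ near $h_n$. For small $\rho$, Lemma 2(1) gives both lower bounds in Lemma 1. The upper bounds follow from $\|B_{[N]}\|\le C\sqrt N$.

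Conversely, suppose $H\succeq cN\,\mathrm{Id}$ with probability bounded below along a subsequence. On that event, $\mathcal T(R)$ is bounded uniformly in $\lambda$. By Step 1, equation (2) then has solutions that stay bounded as $\lambda\to0$. A limit point solves (1), so $\alpha>\alpha_1$. ∎

Appendices B–D work on the event of Lemma 2.

### B. Proof of Theorem 1(a)

Let $\|V\|\le\rho$, $I=I(V)$, and $e_n=G(z_n+h_n)-G(z_n)$. Every Clarke subgradient of $L$ at $V$ has the form
$$
\Gamma=H_{-I}V+\sum_{n\in I}e_nB_ns_n,\qquad s_n\in\partial G(z_n+h_n)\subseteq[0,1]^K.\tag{3}
$$
Multiply by $B_I^\top H_{-I}^{-1}$. Lemma 2 gives
$$
h_n=-e_nSs_n+q_n\quad(n\in I),\qquad \|q\|\le\delta\|e_I\|+C\|\Gamma\|/\sqrt N,
$$
where $\delta$ is arbitrarily small for small $\rho$ and large $N$.

Taking difference quotients of $\phi$ gives $e_n=\bar s_n\cdot h_n$ for some $\bar s_n\in[0,1]^K$. Therefore
$$
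e_n\big(1+\bar s_n^\top Ss_n\big)=\bar s_n\cdot q_n.\tag{4}
$$
A bilinear form on a product of cubes attains its minimum at vertices. The bracket in (4) is thus at least $1-\chi>0$. Choosing $\delta\sqrt K\le(1-\chi)/2$ yields $\|e_I\|\le C\|\Gamma\|/\sqrt N$. Substituting in (3) gives $\|V\|\le C\|\Gamma\|/N$, which is the claimed inequality.

Along an absolutely continuous curve, each pre-activation has derivative zero almost everywhere on its zero set. Hence the chain rule holds almost everywhere with any choice of subgradient. Along a gradient flow in the ball,
$$\frac d{dt}\hat f=-\|\dot W\|^2\le-c\hat f.$$
The two-sided bound in Lemma 1 keeps a flow started within $c\rho$ inside the ball, and gives the exponential rate. ∎

### C. Proof of Theorem 1(b)

#### C.1 Reduction to single samples

Define
$$
S_n=B_n^\top H_{-\{n\}}^{-1}B_n,\qquad D_n=B_n^\top H^{-1}B_n=(S_n^{-1}+a_na_n^\top)^{-1}.
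$$
By Lemma 2, $S_n=S+o(1)$ uniformly in $n$. Let $E$ be the block matrix with $E_{nn}=0$ and $E_{nm}=-D_n^{-1}B_n^\top H^{-1}B_m$ for $n\ne m$. After decreasing $\eta$,
$$
\|E\|\le C,\qquad \|E_{I,I}\|\le C\varepsilon(|I|)\quad\text{for }|I|\le\eta N.\tag{5}
$$
The first bound follows from Lemma 2(1). For the second, Woodbury's identity gives
$$
B_I^\top H^{-1}B_I=\Big((B_I^\top H_{-I}^{-1}B_I)^{-1}+\operatorname{diag}(a_na_n^\top)\Big)^{-1}.
$$
By Lemma 2(2), this is within $C\varepsilon(|I|)$ of a block-diagonal matrix.

For a *field* $g\in\mathbb R^K$, define the one-sample objective
$$
F_n(h;g)=\tfrac12h^\top S_n^{-1}h+\ell_n(h)-g\cdot h.
$$

**Lemma 3.** *Suppose each $h_n$ is a local minimizer of $F_n(\cdot;g_n)$, and put $y_n=g_n-D_n^{-1}h_n$. Then $y_n=0$ whenever $\|h_n\|<\mu_n$.*

*If also $g=Ey$, then $V=-H^{-1}\sum_nB_ny_n$ satisfies $B_n^\top V=h_n$ for all $n$. If moreover $\|V\|\le\rho$, then $V$ is a strict local minimizer of $L$.*

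*Proof.* Local optimality gives, for every direction $u$,
$$
\ell_n'(h_n;u)\ge(g_n-S_n^{-1}h_n)\cdot u=(y_n+a_na_n^\top h_n)\cdot u.
$$
When $\|h_n\|<\mu_n$, the gradient of $\ell_n$ is $a_na_n^\top h_n$, so $y_n=0$.

If $g=Ey$, then $B_n^\top V=D_n(g_n-y_n)=h_n$. Summing the inequalities gives
$$L'(V;v)\ge\Big(\sum_nB_ny_n+HV\Big)\cdot v=0.$$
The residuals are piecewise affine. For small $v$, the increment $L(V+v)-L(V)$ therefore equals $L'(V;v)$ plus half the sum of the squared changes in the residuals. That sum is at least $v^\top H_{-I(V)}v\ge cN\|v\|^2$. ∎

#### C.2 A second state for one sample

**Lemma 4.** *Suppose $a^\top Sa'<-1$, where $a$ and $a'$ differ in $f$ coordinates. There are $c_1>0$ and deterministic sets $O_t\subset\mathbb R^K$, for $0<t\le1$, with $\mathbb P(z_n\in O_t)\ge ct^f$ and the following property.*

*If $z_n\in O_t$ and $\|g\|\le c_1t$, then $F_n(\cdot;g)$ has a local minimizer $h_n^\circ(g)$ that is $C$-Lipschitz in $g$ and satisfies $ct\le\|h_n^\circ(g)\|\le Ct$.*

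*Proof.* Let $J=\{j:a_j\ne a_j'\}$, put $v=Sa'$, and let $\mathcal O$ be the open orthant with pattern $a'$. Consider $G(w-v)-G(w)$ for $w\in\mathcal O$, with the coordinates outside $J$ fixed so that $|w_j|>\|v\|$.

When the coordinates in $J$ are also large, this function equals $-a'\cdot v\le0$. As $w_J\to0$, it tends to
$$
-\sum_{j\notin J}a'_jv_j+\sum_{j\in J}(-v_j)_+\ge-a\cdot v>1.
$$
So it equals $1$ at some $w\in\mathcal O$. Put $z^\circ=w-v$, and define
$$
h(z)=\frac{G(z)-a'\cdot z}{1+a'^\top Sa'}\,Sa'.
$$
This is the minimizer of the quadratic
$$\tfrac12h^\top S^{-1}h+\tfrac12\big(a'\cdot(z+h)-G(z)\big)^2.\tag{6}$$
Since $G(w)=a'\cdot w$, we have $h(z^\circ)=v\ne0$ and $z^\circ+h(z^\circ)=w\in\mathcal O$.

Let $O_1$ be a small closed box around $z^\circ$. Obtain $O_t$ by multiplying its $J$-coordinates by $t$. Its Gaussian measure is at least $ct^f$. On these sets, $h(z)$ depends only on $z_J$ and is positively homogeneous. Hence $\|h(z)\|$ is of order $t$, and $z+h(z)$ lies in $\mathcal O$ at distance at least $ct$ from the boundary.

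Replacing $S$ by $S_n$ in (6) and subtracting $g\cdot h$ moves the minimizer by $o(t)+O(\|g\|)$. For small $c_1$, the point $z+h$ stays in $\mathcal O$. There the modified quadratic equals $F_n$. ∎

#### C.3 Tracking local minimizers

A nonconvex function need not have a local minimizer that depends continuously on the field. The next lemma provides a substitute along geometrically convergent sequences.

**Lemma 5.** *Let $F(h;g)=\min_{b\le J}F_b(h)-g\cdot h$, where each $F_b:\mathbb R^K\to\mathbb R$ is $\kappa$-strongly convex. There is $C=C(J,\kappa)$ such that the following holds for every integer $\Lambda\ge C$ and every $u>0$.*

*Suppose fields $g^i$, $i\ge i_0\ge0$, are revealed one at a time, with $\delta_i=\|g^i-g^{i-1}\|\le u2^{\Lambda-i}$. Starting from a global minimizer $h^{i_0}$ of $F(\cdot;g^{i_0})$, one can choose local minimizers $h^i$ of $F(\cdot;g^i)$, without knowing later fields, so that*
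$$\|h^i-h^{i-1}\|\le C(\Lambda\delta_i+u2^{-i}).$$
*Their limit is a local minimizer at the limiting field.*

*Proof.* Let $h_b(g)$ and $m_b(g)$ be the minimizer and minimum of $F_b(h)-g\cdot h$. Then $h_b$ is $1/\kappa$-Lipschitz and $\nabla m_b=-h_b$. Define
$$
\varphi_i(x)=\int_0^x\min\{s,4^\Lambda u2^{-i}\}\,\mathbf 1\{s>u2^{-i}\}\,ds,\qquad
\psi_i=\frac{\kappa}{8\Lambda}\sum_{l=1}^i\varphi_l .
$$
We have $\sum_l\varphi_l'(s)\le(2\Lambda+2)s$. Hence $\psi_i'(s)\le\kappa s/2$ and $\psi_i(x)\le\kappa x^2/4$.

Give the complete graph on $[J]$ the edge lengths $\psi_i(\|h_b(g^i)-h_{b'}(g^i)\|)$, and let $\Delta_i$ be its shortest-path distance. Start with a branch $b_{i_0}$ attaining the global minimum at $h^{i_0}$. Choose $b_i$ to minimize $m_b(g^i)+\Delta_i(b_{i-1},b)$, and put $h^i=h_{b_i}(g^i)$.

**Local minimality.** The triangle inequality gives, for every $b$,
$$
m_{b_i}(g^i)\le m_b(g^i)+\Delta_i(b_i,b)\le m_b(g^i)+\tfrac\kappa4\|h^i-h_b(g^i)\|^2.\tag{7}
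$$
By strong convexity, the value of branch $b$ at $h^i$ is therefore at least
$$m_{b_i}(g^i)+\tfrac\kappa4\|h^i-h_b(g^i)\|^2.$$
So each branch is either strictly higher at $h^i$, or is minimized at $h^i$ with the same value. Thus $h^i$ is a local minimizer. The outer inequality in (7) passes to the limit along a subsequence on which $b_i$ is constant. The same argument then applies at the limiting field.

**Step size.** Write $b=b_{i-1}$ and $b'=b_i$. If they coincide, the claim follows from the Lipschitz bound. Otherwise, the choice of $b'$ and (7) at step $i-1$ give
$$
\Delta_i(b,b')-\Delta_{i-1}(b,b')\le(m_b-m_{b'})(g^i)-(m_b-m_{b'})(g^{i-1}).
$$
Take a simple shortest path from $b$ to $b'$ for $\Delta_i$. Let $x$ be the largest Euclidean distance between consecutive minimizers on this path.

The right side is at most $\delta_i(Jx+2\delta_i/\kappa)$. Using the same path to bound $\Delta_{i-1}$, the left side is at least $\kappa\varphi_i(x)/(8\Lambda)-C\delta_i(x+\delta_i)$. Hence
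$$\varphi_i(x)\le C\Lambda\delta_i(x+\delta_i).$$
If $x\ge\max\{\delta_i,2u2^{-i}\}$, this implies $\min\{x/2,4^\Lambda u2^{-i}\}\le C\Lambda\delta_i$. For large $\Lambda$, the second entry of the minimum exceeds $C\Lambda\delta_i$, so $x\le C\Lambda\delta_i$. The claim now follows from $\|h^i-h^{i-1}\|\le Jx+\delta_i/\kappa$. ∎

Lemma 5 applies to every $F_n$ with uniform constants. Indeed, $G(z)=\max_{b\in\{0,1\}^K}b\cdot z$, so $\ell_n$ is a minimum of $2^K$ convex functions:
$$
\ell_n(h)=\min_{b\in\{0,1\}^K}\Big[\tfrac12\big(G(z_n+h)-G(z_n)\big)_+^2+\tfrac12\big(G(z_n)-b\cdot(z_n+h)\big)_+^2\Big].
$$

#### C.4 Placing many samples in their second state

**Lemma 6.** *In the setting of Lemma 4, let $U$ be a set of $k$ samples with $z_n\in O_t$, where $1\le k\le N/\log^9N$. For large $N$, uniformly in $U$ and $t$, there is a trap $W^*+V$ with*
$$ct\sqrt{k/N}\le\|V\|\le Ct\sqrt{k/N},$$
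*such that $\|B_n^\top V\|\ge ct$ for at least $3k/4$ indices $n\in U$.*

*Proof.* Put $\Lambda=\lceil2\log_2N\rceil$ and $u=t/N$.

**The iteration.** Start from $g^0=0$. Set $h_n^0=h_n^\circ(0)$ for $n\in U$, and $h_n^0=0$ otherwise. In the latter case $h_n^0$ is a global minimizer. Define successively
$$
y_n^i=g_n^i-D_n^{-1}h_n^i,\qquad g^{i+1}=Ey^i,\qquad \delta_{n,i}=\|g_n^i-g_n^{i-1}\|,
$$
with the local minimizers $h_n^i$ chosen as follows.

- For $n\notin U$, use Lemma 5.
- For $n\in U$, use $h_n^\circ(g_n^i)$ until the first step at which $\delta_{n,i}>c_1t/(4\Lambda)$. At that step, *release* the sample: switch to a global minimizer, and use Lemma 5 afterward.

Suppose for now that all $\delta_{n,i}\le u2^{\Lambda-i}$. An unreleased sample then has
$$\|g_n^i\|\le2\Lambda\cdot\frac{c_1t}{4\Lambda}+u2^{-\Lambda}\le c_1t,$$
so its second state is defined. A global minimizer at field $g$ has norm at most $C\|g\|$, because $F_n(0;g)=0$. The jump at release is therefore at most $C(t+\delta_{n,i})\le C\Lambda\delta_{n,i}$. In all cases,
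$$
\|h_n^i-h_n^{i-1}\|+\|y_n^i-y_n^{i-1}\|\le C(\Lambda\delta_{n,i}+u2^{-i}).\tag{8}
$$

**Contraction.** Set $y^{-1}=0$, and choose a constant $A\ge1$ with $\|y^0\|\le At\sqrt k$. We prove by induction that
$$
\|y^i-y^{i-1}\|\le At\sqrt k\,2^{-i}.\tag{9}
$$
Assume (9) before step $i$. By (5), for $1\le l\le i$,
$$\|g^l-g^{l-1}\|\le Ct\sqrt k\,2^{-l}\le u2^{\Lambda-l}.$$
So the construction and (8) are valid through step $i$. Summing (8) gives $\|h^l\|\le C\Lambda\sqrt k$ for $l\le i$. By Lemmas 2(3) and 3, each $y^l$ is supported on at most
$$CN(\Lambda^2k/N)^{1/3}\le CN(\log N)^{-7/3}$$
samples.

Let $I$ be the union of $U$ and the supports of $y^{i-2},y^{i-1},y^i$. Then $\Lambda\varepsilon(|I|)=o(1)$. The second bound in (5) gives
$$
\Lambda\|(g^i-g^{i-1})_I\|\le o(1)\,t\sqrt k\,2^{-i},\tag{10}
$$
where $o(1)$ does not depend on $i$, $U$ or $t$. Combining (8) and (10),
$$\|y^i-y^{i-1}\|\le\big(o(1)\sqrt k+CN^{-1/2}\big)t2^{-i}.$$
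This proves (9).

**The limit.** The iteration converges to vectors satisfying $g=Ey$, with each $h_n$ a local minimizer of $F_n(\cdot;g_n)$. Also $\|y\|\le2At\sqrt k$. Lemma 3 gives a strict local minimizer with $\|V\|\le Ct\sqrt{k/N}$.

By (10), the total number of released samples is at most
$$
\sum_{i\ge1}\Big(\frac{4\Lambda}{c_1t}\Big)^2\|(g^i-g^{i-1})_U\|^2=o(1)\,k.
$$
Every other sample in $U$ has $\|B_n^\top V\|\ge ct$. Since $\|B_{[N]}\|\le C\sqrt N$, the lower bound on $\|V\|$ follows. The risk is positive by Lemma 1. ∎

#### C.5 Counting

Take $t=1$. W.h.p., at least $cN$ samples have $z_n\in O_1$. There are thus at least $(cN/k)^k$ choices of $U$.

At a trap given by Lemma 6, at most $Ck$ samples satisfy $\|B_n^\top V\|\ge c$. They include all but at most $k/4$ members of $U$. One trap can therefore arise from at most $2^{Ck}(4eN/k)^{k/4}$ choices of $U$. The number of distinct traps is at least
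$$\big(c(N/k)^{3/4}\big)^k\ge(N/k)^{k/2},$$
because $N/k\ge\log^9N\to\infty$. ∎

### D. Proof of Theorem 2

We may assume that $\omega$ grows slowly.

For the upper bound, take $t=\sqrt\omega\,N^{-1/f}$. By Lemma 4, w.h.p. some $z_n$ lies in $O_t$. Apply Lemma 6 with $k=1$.

For the lower bound, let $\|V\|\le\omega^{-1}N^{-1/2-1/f}$. Then every $\|h_n\|\le C\omega^{-1}N^{-1/f}$. The probability that some $z_n$ has $f$ coordinates this small is $O(\omega^{-f})$. Outside that event, for each $n$ the vectors $s_n$ and $\bar s_n$ in (4) lie in a common face of the cube of dimension at most $f-1$. The bracket in (4) is then at least $1-\chi_{f-1}>0$. The argument of Appendix B shows that $V=0$ is the only stationary point in this ball. ∎

### E. Proofs for Section 4

**Proof of Corollary 1.** (a) Equation (1) makes $S$ diagonal with positive entries, so $\chi=0$.

(b) Write $Q=Q(S)$. Equation (1) reads $QS=\mathrm{Id}/(K\alpha)$. Suppose $\chi\le1$ along a sequence $\alpha\downarrow\alpha_1$. Then every entry of $S$ is at least $-1$. The matrices $S$ are unbounded, since otherwise a limit would solve (1) at $\alpha_1$. Pass to a subsequence on which $S_{jj}\to\infty$ is the largest diagonal entry.

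For $k\ne j$, the inequalities $0\le Q_{kl}\le Q_{kk}$ give
$$0=(QS)_{kj}\ge Q_{kj}S_{jj}-KQ_{kk}.$$
Since $Q_{kj}\ge c/(1+K^2S_{jj})$, we get $Q_{kk}\ge c$. On the other hand, $a^\top Sa\ge S_{kk}-K^2$ whenever $a_k=1$. Hence $S_{kk}$ stays bounded, and $S_{jk}=O(\sqrt{S_{jj}})$.

It follows that $(QS)_{jj}\to\mathbb P(a_j=1)=1/2$. Thus $\alpha_1=2/K\le1$, contradicting Lemma 1.

(c) The patterns $(1,0)$ and $(0,1)$ each have probability $p_1=\theta/(2\pi)$. The pattern $(1,1)$ has probability $p_2=(\pi-\theta)/(2\pi)$. By uniqueness and symmetry, a solution $S$ has eigenvectors $(1,1)$ and $(1,-1)$. Call their eigenvalues $x,y>0$. Equation (1) becomes
$$
\nu p_1y=1+\frac{x+y}2,\qquad \frac xy+\frac{2\nu p_2x}{1+2x}=1 .
$$
The first equation requires $\nu p_1>1/2$, and gives $x/y=(2\nu p_1-1)x/(2+x)$. The left side of the second equation then increases from $0$ to $2\nu p_1-1+\nu p_2$ as $x$ increases. A solution therefore exists exactly when $\nu p_1>1/2$ and $\nu(2p_1+p_2)>2$. These are the stated conditions.

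The second equation gives $x<y$, so $\chi=-S_{12}=(y-x)/2$. The first equation now reads $\chi-1=(1-\nu p_1)y$, which proves the last claim. ∎

**Proof of Theorem 3.** For orthogonal neurons, $a$ is uniform on $\{0,1\}^K$. Put $Q_0=Q(0)=(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/4$ and $S_0=\Phi(0)$. On the $T\times T$ block,
$$(Q_0)_T^{-1}=4\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{|T|+1}\Big).$$
The variable $Y=a^\top S_0a$ satisfies $\mathbb EY=1$ and $0\le Y\le\sum_T\gamma_T(|T|+1)\le2$. Changing $a_j$ changes $Y$ by at most $4\lim r_j/P$. The Efron–Stein inequality gives $\operatorname{Var}Y\le4\beta$.

For every $v$ and every $t>0$,
$$
\mathbb E(v\cdot a)^4\le3\big(\mathbb E(v\cdot a)^2\big)^2,\qquad \Big|\frac{1+t}{1+tY}-1\Big|\le t|Y-1|.
$$
Cauchy–Schwarz therefore gives
$$
(1-4t\sqrt\beta)\,Q_0\preceq(1+t)\,Q(tS_0)\preceq(1+4t\sqrt\beta)\,Q_0 .
$$
Fix $0<t_-<1/(\alpha-1)<t_+$ with $t_+-t_-\le\epsilon/2$. For small $\beta$, the matrix $t_-S_0$ is a subsolution and $t_+S_0$ is a supersolution. By Appendix A.1, $\alpha>\alpha_1$ and $t_-S_0\preceq S\preceq t_+S_0$. Since $Y\le2$, all patterns satisfy
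$$\Big|a^\top Sa'-\frac{a^\top S_0a'}{\alpha-1}\Big|\le\epsilon .$$

Finally, if $a$ and $a'$ indicate sets $A$ and $A'$, then
$$
-a^\top S_0a'=4\sum_T\gamma_T\Big(\frac{|A\cap T|\,|A'\cap T|}{|T|+1}-|A\cap A'\cap T|\Big).
$$
Removing an element of $A\cap A'$ from $A'$ does not decrease this sum. Neither does adding to $A'$ an element outside $A\cup A'$. The maximum is thus attained with $A'=[K]\setminus A$, and equals $\lim\mathrm{MaxCut}(M)/P$. ∎
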